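# How far does the effect of missing nodes reach? Boundary layers and a phase transition for the pseudo-likelihood estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov random field on an infinite network is observed in a window of $p$ nodes, and the network is estimated by $\ell^1$-penalized pseudo-likelihood as if no node were missing. We ask whether a fixed entry is recovered as the window grows. Under strong spatial mixing and subexponential growth it is, whatever the shape of the window. The error of an entry is at most of order $\sqrt{\log p/n}$, plus a term that decays exponentially with its distance to the missing nodes. With a cap on the row sums, the same holds in the plus phase of the non-critical Ising model. In general the answer is negative. For a periodic decoration of the planar Ising model, entrywise consistency along all windows holds if and only if $\beta<\beta_c$. For $\beta\ge\beta_c$ a fixed entry can diverge like a power of $p$, although the missing nodes recede to infinity.

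## 1. Introduction and statement of the results

The auto-models of Besag (1974) describe a vector of discrete variables through the probabilities

$$f_\theta(x)\propto\exp\Big\{\sum_s\big(A(x_s)+\theta(s,s)x_s\big)+\sum_{s<\ell}\theta(s,\ell)x_sx_\ell\Big\}.$$

A standard estimator of the symmetric matrix $\theta$ maximizes the $\ell^1$-penalized pseudo-likelihood (Höfling and Tibshirani, 2009; Guo et al., 2010; Xue et al., 2012). Atchadé (2011) studied this estimator when the data are $n$ copies of an infinite field, seen only in a window $D_n$ of $p_n$ nodes. He proved consistency under a tightness hypothesis. He also bounded the total $\ell^2$ error in terms of a quantity $b_n$, which aggregates all the interactions between observed and missing nodes.

These results do not locate the error, and $b_n$ is rarely small. For the Ising model on $\mathbb Z^2$ seen in a square, $b_n$ is of order $p_n^{1/4}$. One would still hope that the middle of the square is estimated well. This leads to our question. *If the windows exhaust the network, does each fixed entry of the estimator converge to its true value?*

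The conditional model at a node is correct once all its neighbors are observed. But the parameter $\theta(s,\ell)$ is shared by the conditional models at $s$ and at $\ell$, and the estimator does not know which pairs are far apart. Every misspecified node therefore acts directly on every row of the estimate.

We show that these effects form an exponentially thin boundary layer when the field is mixing (Theorems 1.1 and 1.3). We need no smallness of $b_n$, no irrepresentability condition, and no assumption on the estimator itself. We then give a periodic model in which the conclusion breaks down exactly at the critical temperature (Theorem 1.4). To our knowledge these are the first entrywise results, in either direction, for this estimator with missing nodes.

The difficulty does not arise for methods that treat one node at a time (Ravikumar et al., 2010; Vuffray et al., 2016; Klivans and Meka, 2017). Neighborhood estimation on infinite graphs is studied by Galves et al. (2010) and Leonardi et al. (2019). Bento and Montanari (2009) showed that nodewise $\ell^1$ regression can select a wrong graph at low temperature. That failure comes from the penalty, whereas ours occurs without one. Cocco and Monasson (2012) argue heuristically that the inverse Ising problem tends to be local even when correlations are not. Decay of sensitivity is known for sparse optimization problems with uniform curvature (Rebeschini and Tatikonda, 2019; Shin et al., 2022), but our problem is dense and its curvature degenerates. We use exponential weights, an idea of Combes and Thomas (1973) and Agmon (1982). The main new tool is a weighted covariance inequality whose constants do not depend on the size of the parameter (Lemma 2.7).

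Section 1.1 fixes the notation. The positive results are in Section 1.2 and the phase transition is in Section 1.3. The proofs are in Section 2.

### 1.1. The setting

Let $\mathsf X\subset[-1,1]$ be a finite set with at least two points, and let $A:\mathsf X\to\mathbb R$. This covers the Ising, auto-logistic and (after rescaling) auto-binomial models. The nodes form a countably infinite metric space $(\mathcal S,d)$, ordered arbitrarily. The true network is a symmetric matrix $\theta_\star$, and $\partial s=\{\ell\ne s:\theta_\star(s,\ell)\neq0\}$.

The field $X$ follows a Gibbs measure $\mu$. That is, given the other nodes, $X_s=u$ has probability proportional to $\exp\{A(u)+uh_s^\star\}$, where

$$h_s^\star=\theta_\star(s,s)+\sum_{\ell\in\partial s}\theta_\star(s,\ell)X_\ell .$$

A *local Gibbs distribution* on a finite set $\Lambda$ is the law that the model prescribes for $X_\Lambda$, given arbitrary values outside $\Lambda$.

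We observe $n$ independent copies of $X_{D_n}$, with empirical law $\mathbb P_n$. Let $\mathcal M^{(n)}$ be the space of symmetric matrices indexed by $D_n$, and let $\theta_\star^{(n)}$ be the restriction of $\theta_\star$. Put

$$h_s^\theta=\theta(s,s)+\sum_{\ell\in D_n\setminus\{s\}}\theta(s,\ell)X_\ell,\qquad \mathsf L(u,h)=\log\sum_{v\in\mathsf X}e^{A(v)+vh}-A(u)-uh .$$

For a probability $\mathbb Q$ on $\mathsf X^{D_n}$, define

$$\mathcal L_{\mathbb Q}(\theta)=\sum_{s\in D_n}\mathbb Q\big[\mathsf L(X_s,h_s^\theta)\big]+\lambda_n\Big(\sum_{s<\ell}|\theta(s,\ell)|+\iota\sum_s|\theta(s,s)|\Big).$$

The estimator $\hat\theta_n$ is any minimizer of $\mathcal L_{\mathbb P_n}$ over $\mathcal M^{(n)}$. Here $\iota\in\{0,1\}$ records whether the diagonal is penalized. Atchadé (2011) takes $\iota=1$, and his $\lambda_n$ is $n$ times ours. The metric plays no part in computing $\hat\theta_n$. Finally, set

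$$b_n(t)=\sum_{\ell\notin D_n}|\theta_\star(t,\ell)|\quad(t\in D_n),\qquad b_n^2=\sum_{t\in D_n}b_n(t)^2 .$$

### 1.2. Entrywise consistency and rate of convergence

We use the following assumptions.

**A1.** For every $\gamma>0$, $\mathsf v(\gamma)=\sup_s\sum_\ell e^{-\gamma d(s,\ell)}<\infty$. Moreover $\theta_\star(s,\ell)=0$ if $d(s,\ell)>1$, and $\sup_s\sum_\ell|\theta_\star(s,\ell)|\le W$.

**A2.** There are $M\ge1$ and $m>0$ such that, for every local Gibbs distribution $\nu$ on a set $\Lambda$, all $j,k\in\Lambda$ and all $x,x'\in\mathsf X$,

$$\big\|\nu(X_k\in\cdot\mid X_j=x)-\nu(X_k\in\cdot\mid X_j=x')\big\|_{\rm TV}\le Me^{-md(j,k)} .$$

**A3.** $\varrho=2\iota\sup_s|\mathbb EX_s|<1$.

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $\mathsf X$, $A$ and the quantities in the assumptions in force, and never on $n$ or $D_n$.

**Theorem 1.1.** *Assume A1–A3. There are constants $c,C$ with the following property. Let $\epsilon\in(0,1)$ and*

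$$C\sqrt{n^{-1}\log(2p_n/\epsilon)}\le\lambda_n\le c .\tag{1}$$

*With probability at least $1-\epsilon$, a minimizer exists and every minimizer satisfies, for all $s,\ell\in D_n$,*

$$|\hat\theta_n(s,\ell)-\theta_\star(s,\ell)|\le Ce^{-cd(s,\ell)}\Big(\lambda_n+\max_{t\in D_n}b_n(t)e^{-cd(s,t)}\Big).\tag{2}$$

*On the same event, $\hat\theta_n(s,\ell)=0$ whenever $d(s,\ell)\ge C\log(1/\lambda_n)$.*

*Proof.* See Section 2.2. ∎

Take $\lambda_n$ of order $\sqrt{\log p_n/n}$. Every row at distance more than $C\log n$ from the missing nodes then has $\ell^1$ error of that order.

**Corollary 1.2.** *Assume A1–A3. If $D_n\uparrow\mathcal S$, $\lambda_n\to0$ and $\log p_n=o(n\lambda_n^2)$, then $\hat\theta_n(s,\ell)\to\theta_\star(s,\ell)$ in probability for all $s,\ell$. Also, on the event of Theorem 1.1, the entrywise norms satisfy*

$$\|\hat\theta_n-\theta_\star^{(n)}\|_q\le C\big(p_n^{1/q}\lambda_n+\|b_n(\cdot)\|_q\big),\qquad1\le q\le\infty .$$

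*Proof.* For the first claim take $\epsilon=1/p_n$. Balls are finite, so $d(s,\mathcal S\setminus D_n)\to\infty$. For the second, bound the maximum in (2) by a sum. The kernel $e^{-cd(s,t)}$ has norm at most $\mathsf v(c)$ on every $\ell^q$. ∎

A2 excludes coexisting phases. For ferromagnets it can be replaced by decay of correlations under $\mu$ alone, provided the row sums of the estimator are capped.

**A2′.** $|\mathsf X|=2$, $\theta_\star(s,\ell)\ge0$ for $s\ne\ell$, $\mu$ is a limit of local Gibbs distributions on sets increasing to $\mathcal S$, and $\operatorname{Cov}_\mu(X_j,X_k)\le Me^{-md(j,k)}$.

**Theorem 1.3.** *Assume A1, A2′ and A3, and fix $K\ge2W$. Let $\hat\theta_n$ minimize $\mathcal L_{\mathbb P_n}$ subject to $\max_s\sum_{\ell\ne s}|\theta(s,\ell)|\le K$. Under (1), with probability at least $1-\epsilon$, minimizers exist and satisfy (2). The constants now also depend on $K$.*

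*Proof.* See Section 2.2. ∎

#### 1.2.1. Comment on the assumptions

A2 is a form of strong spatial mixing. A3 is empty when the diagonal is not penalized or the spins are centered.

The constant $1$ in A3 cannot be increased. Take $\iota=1$, $\mathsf X=\{0,1\}$, $A=0$ and independent nodes with mean $q>1/2$, and fix $\lambda_n=\lambda$. The minimizer of $\mathcal L_\mu$ is exchangeable, say with diagonal $a$ and off-diagonal entries $t/(p_n-1)$. As $p_n\to\infty$,

$$p_n^{-1}\mathcal L_\mu\to\mathbb E\,\mathsf L(X_s,a+tq)+\lambda(|a|+|t|/2).$$

The unique minimizer of the limit has $a=0$, however small $\lambda$ is. Since $\theta_\star(s,s)=\log(q/(1-q))>0$, the bound (2) fails.

**Example (the Ising ferromagnet on $\mathbb Z^d$).** For $\beta<\beta_c$ and any bounded external field, A2 holds by Ding et al. (2023, Corollary 1.8). For $\beta>\beta_c$ and zero field, the plus state satisfies A2′ (McCoy and Wu, 1973; Duminil-Copin et al., 2020). So, with $\iota=0$, one of the two theorems applies at every non-critical temperature.

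### 1.3. A phase transition

Let $\mathsf X=\{-1,1\}$ and $A=0$. For $y=(y_0,y_1,y_2,y_3)\in\mathsf X^4$ and $\sigma\in\mathsf X$, define the positive probability mass functions

$$q_0(y)=\frac{e^{y_0(y_1+y_2+y_3)}}{2(2\cosh1)^3},\qquad q(y\mid\sigma)=q_0(y)+10^{-4}\,\sigma y_1y_2y_3 .$$

The law $q$ can be realized by pair interactions with five auxiliary spins, in the manner of the decoration transformations of Fisher (1959). Indeed, $\log q(y\mid\sigma)$ is an even function of five spins, so it is a sum of a constant, pair terms and five quartic terms. Summing out a spin coupled with strength $t$ to $z_1,\dots,z_4$ contributes $\log 2\cosh(t\sum z_i)$. Its quartic coefficient is $\frac18(\log\cosh4t-4\log\cosh2t)$, which takes every value in $(-\infty,0]$. Reversing one coupling reverses the sign. One auxiliary spin thus produces each quartic term, and direct couplings correct the pair terms.

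At each $x\in\mathbb Z^2$ place a copy of this *cell*. It consists of a base spin $\sigma_x$, four *probes* $Y_x=(Y_{x,i})_{0\le i\le3}$, and five auxiliary spins. Couple neighboring base spins with strength $\beta\ge0$. The resulting network is periodic, has finite range and has zero diagonal.

Let $\mu^\pm$ be the plus and minus states of the planar Ising model. We define $\mu$ by drawing $\sigma$ from $\frac12(\mu^++\mu^-)$ and then completing the cells independently. Recall that $\beta_c=\frac12\log(1+\sqrt2)$ and that $\mu^+=\mu^-$ for $\beta\le\beta_c$.

**Theorem 1.4.** *Consider this model, with $\iota\in\{0,1\}$ and any sequence $\lambda_n\to0$.*

*(i) If $\beta<\beta_c$, then A1–A3 hold. Hence $\hat\theta_n$ is entrywise consistent along every sequence $D_n\uparrow\mathcal S$ with $\log p_n=o(n\lambda_n^2)$.*

*(ii) Suppose that $\beta=\beta_c$ and $0<\zeta<3/8$, or that $\beta>\beta_c$ and $0<\zeta<1/2$. There are two fixed nodes $s\ne\ell$ and windows $D_n\uparrow\mathcal S$, growing as slowly as desired, such that*

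$$\mathbb P\big(|\hat\theta_n(s,\ell)|\ge p_n^{\zeta}\big)\to1 .$$

*Proof.* See Section 2.3. ∎

**Remark.** The proof of (ii) uses the penalty only through $\lambda_n\to0$, so it also applies in the $\{0,1\}$ coding. The tightness hypothesis in Corollary 1.3 of Atchadé (2011) therefore cannot be dropped, even for convergence of a single entry, and even when the Gibbs measure is unique.

The windows in (ii) consist of a fully observed core, surrounded by cells in which only the probes are seen. Each of these outer probes is uncorrelated with every node outside its own cell. We do not know whether divergence can occur for square windows, or for the undecorated critical model.

## 2. Proofs

### 2.1. Some basic facts and notation

Call a measure *admissible* if it is a local Gibbs distribution, or a Gibbs measure conditioned on finitely many nodes. The unconditioned nodes are called *free*. By A1, degrees are at most some $\Delta$. Also, every value of a free node has conditional probability at least some $\kappa>0$, given any set of other nodes.

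We have $\partial_h\mathsf L(u,h)=F(h)-u$, where $F(h)$ is the mean of the law proportional to $e^{A(v)+vh}$. Note that $|F|\le1$ and $0<F'\le1$.

Let $\operatorname{osc}_kf$ be the oscillation of $f$ in the coordinate $k$, the other coordinates being fixed, and put $I_k(f)=\mathbb E\operatorname{osc}_kf$. A function $\psi:\mathcal S\to(0,\infty)$ is *$\gamma$-tempered* if $\log\psi$ is $\gamma$-Lipschitz. We also use the convex increasing function $\omega(z)=z^2/(1+z)$ on $[0,\infty)$.

Under A2, a change of boundary condition outside $\Lambda$ changes the law of $X_k$ by at most $M\sum_{j\notin\Lambda}e^{-md(j,k)}$. This remains true after conditioning on finitely many nodes. Hence every admissible measure is a limit of local Gibbs distributions.

Under A2′, the FKG inequality holds for $\mu$ and for $\nu=\mu(\cdot\mid X_{\partial s}=x)$. All terms in the decomposition of $\operatorname{Cov}_\mu(X_j,X_k)$ given $X_{\partial s}$ are then nonnegative, so $\operatorname{Cov}_\nu(X_j,X_k)\le\kappa^{-\Delta}Me^{-md(j,k)}$. Suppose that $f$ and $g$ have Lipschitz constants $f_k$ and $g_k$ in the coordinate $k$. Following Newman (1980), apply FKG to the increasing functions $\sum f_kX_k\pm f$ and $\sum g_kX_k\pm g$. This gives, under both $\mu$ and $\nu$,

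$$|\operatorname{Cov}(f,g)|\le C\sum_{j,k}f_kg_je^{-md(j,k)}.\tag{3}$$

Under either assumption,

$$\big|\mathbb E[X_\ell\mid X_{\partial s}]-\mathbb EX_\ell\big|\le Ce^{-md(s,\ell)}.\tag{4}$$

Under A2 this follows by changing the conditioning values one at a time. Under A2′ it follows from (3) with $f$ an indicator.

Three covariance lemmas, which rely only on this subsection, are collected in Section 2.4.

### 2.2. Rate of convergence: proof of Theorems 1.1 and 1.3

#### 2.2.1. Preliminaries

We drop the index $n$ from $D_n$, $\lambda_n$ and $b_n(\cdot)$, and write $\|\theta\|_{\rm row}=\max_s\sum_\ell|\theta(s,\ell)|$. We treat two cases together.

* **Case I.** A2 holds and $\theta\in\mathcal M^{(n)}$ is arbitrary.
* **Case II.** A2′ holds and $\|\theta\|_{\rm row}\le K'$. Constants may depend on $K'$.

Put

$$\delta=\theta-\theta^{(n)}_\star,\qquad u_s=h_s^\delta,\qquad N_s=\mathbb E|u_s|,\qquad r_s=F(h_s^\theta)-F(h_s^\star).$$

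Then $|h_s^\theta-h_s^\star-u_s|\le b(s)\le W$. If $Z$ does not depend on $X_s$, then $\mathbb E[(F(h^\theta_s)-X_s)Z]=\mathbb E[r_sZ]$. Using Lemma 2.5 for the middle inequality,

$$|\mathbb Eu_s|\le N_s,\qquad\max_{\ell\ne s}|\delta(s,\ell)|\le CN_s,\qquad\mathbb E|r_s|\le\min\{2,N_s+b(s)\}.\tag{5}$$

Since $h_s^\star$ is a function of $X_{\partial s}$, we also have

$$\operatorname{Cov}(r_s,X_\ell)=\mathbb E\operatorname{Cov}\big(F(h_s^\theta),X_\ell\mid X_{\partial s}\big)+\mathbb E\big[r_s(\mathbb E[X_\ell\mid X_{\partial s}]-\mathbb EX_\ell)\big].\tag{6}$$

For $o\in D$ and $\gamma>0$, define the symmetric weights

$$\phi(s,\ell)=\exp\{\gamma(2d(s,\ell)-d(o,s)-d(o,\ell))\},\qquad\phi_s=\phi(s,s)=e^{-2\gamma d(o,s)}.$$

The function $\phi(s,\cdot)$ is $3\gamma$-tempered, and $\phi(s,\ell)\ge\phi_s$ by the triangle inequality. Write $D_s=D\setminus(\partial s\cup\{s\})$ and

$$\mathcal T_s=\phi_s\,\mathbb Eu_s\,\mathbb Er_s+\sum_{\ell\in D\setminus\{s\}}\phi(s,\ell)\delta(s,\ell)\operatorname{Cov}(r_s,X_\ell).$$

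**Lemma 2.1.** *There is a constant $\gamma>0$ with $e^{3\gamma}\le2$ such that, for all $o,s\in D$,*

$$\mathcal T_s\ge c\phi_s\omega(N_s)+c\sum_{\ell\in D_s}\phi(s,\ell)|\delta(s,\ell)|I_\ell(F(h_s^\theta))-C\phi_sb(s)^2 .$$

*Proof.* Let $z=|h_s^\theta-h_s^\star|$. Since $|h^\star_s|\le W$, we have $r_s(h_s^\theta-h_s^\star)\ge c\,\omega(z)$. Also $|r_s|\le\min(2,z)\le2\omega(z)^{1/2}$ and $\omega(|u_s|)\le4\omega(z)+4b(s)^2$. Therefore $r_su_s\ge c\,\omega(|u_s|)-Cb(s)^2$, and Jensen's inequality gives

$$\mathbb E[r_su_s]\ge c\,\omega(N_s)-Cb(s)^2.\tag{7}$$

For $\tau\in(0,1/2)$ put $\psi_\ell=\phi(s,\ell)-(1-\tau)\phi_s$. Then $\psi_s=\tau\phi_s$ and $\psi_\ell\ge\tau\phi(s,\ell)$. The map $t\mapsto\log(e^t-1+\tau)$ is $\tau^{-1}$-Lipschitz on $[0,\infty)$, so $\psi$ is $(3\gamma/\tau)$-tempered. We require $3\gamma/\tau\le\gamma_0$, where $\gamma_0\le m/4$ is given by Lemma 2.7. Now

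$$\mathcal T_s=(1-\tau)\phi_s\mathbb E[r_su_s]+\tau\phi_s\mathbb Eu_s\mathbb Er_s+\sum_{\ell\ne s}\psi_\ell\delta(s,\ell)\operatorname{Cov}(r_s,X_\ell).$$

Insert (6) in the last sum. Given $X_{\partial s}$, the field $h_s^\theta$ is a constant plus $\sum_{\ell\in D_s}\delta(s,\ell)X_\ell$. By Lemma 2.7, the conditional covariances contribute at least

$$c\sum_{\ell\in D_s}\psi_\ell|\delta(s,\ell)|I_\ell(F(h^\theta_s)).$$

We have $\sum_\ell\psi_\ell e^{-md(s,\ell)}\le C\psi_s$. So, by (4) and (5), the remaining part of the sum and the term $\tau\phi_s\mathbb Eu_s\mathbb Er_s$ are together bounded in absolute value by

$$C\tau\phi_sN_s\min\{2,N_s+b(s)\}\le C\tau\phi_s\big(\omega(N_s)+b(s)^2\big).$$

Here $C$ does not depend on $\tau$. Choose $\tau$ so small that (7) absorbs the term in $\omega(N_s)$, and then choose $\gamma$. ∎

**Proposition 2.2.** *Assume A3 and $\lambda\le c$. Let $\theta$ minimize $\mathcal L_{\mathbb Q}$, over $\mathcal M^{(n)}$ in Case I and under the constraint of Theorem 1.3 in Case II. Suppose that*

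$$\big|(\mathbb Q-\mu)[(F(h_s^\theta)-X_s)Z]\big|\le\eta:=\tfrac18(1-\varrho)\lambda\tag{8}$$

*for all $s\in D$ and $Z\in\{1\}\cup\{X_\ell:\ell\in D\setminus\{s\}\}$. Then $\theta$ satisfies (2).*

*Proof.* Optimality in $\theta(s,s)$ and (8) give $|\mathbb Er_s|\le\iota\lambda+\eta$. Put $g_{s\ell}=\mathbb Q[(F(h_s^\theta)-X_s)X_\ell]$. Then

$$|g_{s\ell}-\operatorname{Cov}(r_s,X_\ell)|\le\eta+|\mathbb Er_s||\mathbb EX_\ell|\le\tfrac14(1+\varrho)\lambda<\tfrac12\lambda.\tag{9}$$

Fix $o\in D$. For small $t>0$, replace each off-diagonal entry by $\theta(s,\ell)-t\phi(s,\ell)\delta(s,\ell)$. In Case II this respects the constraint, since the new off-diagonal row sum at $s$ is at most $(1-t\phi_s)K+te^{3\gamma}\phi_sW\le K$. The right derivative of $\mathcal L_{\mathbb Q}$ at $t=0$ is therefore nonnegative. With $E=\{s<\ell:\theta_\star(s,\ell)\ne0\}$, this gives

$$\sum_{s<\ell}\phi(s,\ell)\delta(s,\ell)(g_{s\ell}+g_{\ell s})\le\lambda\sum_E\phi|\delta|-\lambda\sum_{E^c}\phi|\delta| .$$

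By (9), the sum over $E^c$ pays for replacing $g$ by covariances on $E^c$. Using (5) and the degree bound, we obtain

$$\sum_s\mathcal T_s\le2\lambda\sum_E\phi|\delta|+2\lambda\sum_s\phi_sN_s\le C\lambda\sum_s\phi_sN_s .$$

For $\lambda$ small enough, $C\lambda N\le\frac c2\omega(N)+C'\lambda^2$ for all $N\ge0$, where $c$ is the constant of Lemma 2.1. Apply that lemma and discard the nonnegative terms with $s\ne o$. This yields

$$\omega(N_o)+\sum_{\ell\in D_o}e^{\gamma d(o,\ell)}|\delta(o,\ell)|I_\ell(F(h_o^\theta))\le C\sum_s\phi_s\big(\lambda^2+b(s)^2\big)\le C\mathcal E^2,\tag{10}$$

where $\mathcal E=\lambda+\max_tb(t)e^{-\gamma d(o,t)/2}\le C$.

It follows that $N_o\le C\mathcal E$, and (5) gives $|\delta(o,\ell)|\le C\mathcal E$ for all $\ell\neq o$. This proves (2) for $\ell\in\partial o$.

Next, $\mathbb E|h_o^\theta|\le W+N_o\le C$, so $|h^\theta_o|\le2C$ with probability at least $1/2$. As $F'$ is bounded below on bounded sets, $I_\ell(F(h_o^\theta))\ge c|\delta(o,\ell)|$ for $\ell\in D_o$. Then (10) gives $|\delta(o,\ell)|\le C\mathcal Ee^{-\gamma d(o,\ell)/2}$ for these $\ell$.

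Finally, $|\delta(o,o)|\le|\mathbb Eu_o|+\sum_{\ell\ne o}|\delta(o,\ell)|\le C\mathcal E$. ∎

We also need a standard uniform deviation bound. For any $K'$, with probability at least $1-\epsilon$,

$$\sup_{\|\theta\|_{\rm row}\le K'}\max_{s,Z}\big|(\mathbb P_n-\mu)[(F(h^\theta_s)-X_s)Z]\big|\le C(1+K')\sqrt{\frac{\log(2p_n/\epsilon)}n}.\tag{11}$$

Indeed, fix $(s,Z)$. The map $h\mapsto(F(h)-F(0))Z$ is a contraction. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) reduce the expected supremum to that of linear forms over an $\ell^1$ ball. This bounds it by $C(1+K')\sqrt{\log(2p_n)/n}$. The bounded differences inequality and a union bound over the $p_n^2$ pairs $(s,Z)$ give (11).

#### 2.2.2. Proof of Theorem 1.1

In Case I, the conclusion of Proposition 2.2 implies $\|\theta\|_{\rm row}\le K_0$ for a constant $K_0$. Work on the event (11) with $K'=2K_0$, and choose the constant in (1) so that the right side of (11) is at most $\eta$.

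Let $\mathbb Q_t=(1-t)\mu+t\mathbb P_n$ for $t\in[0,1]$. By Proposition 2.2, every minimizer of $\mathcal L_{\mathbb Q_t}$ with norm at most $2K_0$ satisfies (2), and so has norm at most $K_0$.

For $t<1$, $\mathbb Q_t$ charges every configuration. The criterion is then strictly convex and coercive, and its minimizer $\theta_t$ is continuous in $t$. At $t=0$ condition (8) is trivial, so $\|\theta_0\|_{\rm row}\le K_0$. By continuity, the same bound holds for all $t<1$.

Any limit point of $\theta_t$ as $t\uparrow1$ minimizes $\mathcal L_{\mathbb P_n}$ and has norm at most $K_0$. The set of minimizers is convex and contains no point with norm in $(K_0,2K_0]$. Hence all minimizers have norm at most $K_0$ and satisfy (2).

For the last assertion, (2), (4), (6) and Lemma 2.6 give $|\operatorname{Cov}(r_s,X_\ell)|\le Ce^{-cd(s,\ell)}$. By (9), $|g_{s\ell}+g_{\ell s}|<\lambda$ once $d(s,\ell)\ge C\log(1/\lambda)$. Optimality then forces $\hat\theta_n(s,\ell)=0$. ∎

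#### 2.2.3. Proof of Theorem 1.3

The means $\mathbb EX_s$ stay at distance at least $\kappa\operatorname{diam}\mathsf X$ from the extreme points of $\mathsf X$. Suppose the empirical means are within half this distance of the true ones. On the constraint set, $\mathbb P_n[F(h_s^\theta)-X_s]$ then has the sign of $\theta(s,s)$ as soon as $|\theta(s,s)|\ge K+C_1$, for a constant $C_1$. So minimizers exist and have norm at most $K'=2K+C_1$.

Under (1), the event (11) for this $K'$ implies both the condition on the means (take $\theta=0$) and (8). Proposition 2.2, in Case II, completes the proof. ∎

### 2.3. The phase transition: proof of Theorem 1.4

Write $G(x)=\mathbb E[\sigma_0\sigma_x]$. Besides the basic properties of $\mu^\pm$ (Friedli and Velenik, 2017), we use the following facts.

* For $\beta<\beta_c$, $G$ decays exponentially (Aizenman et al., 1987).
* For $\beta=\beta_c$, $G(x)\sim c_\star|x|^{-1/4}$ as $|x|\to\infty$, with $c_\star>0$ (McCoy and Wu, 1973; Chelkak et al., 2015, Theorem 1.1 and Remark 1.4).
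* For $\beta>\beta_c$, $G=m_\beta^2+\Gamma$, where $m_\beta=\mu^+(\sigma_0)>0$ and $\Gamma(x)=\operatorname{Cov}_{\mu^+}(\sigma_0,\sigma_x)$ decays exponentially (McCoy and Wu, 1973). Moreover $\Gamma(x)>0$. Indeed, by FKG it is at least the mean conditional covariance given the spins off a path from $0$ to $x$.
* In a finite Ising ferromagnet with arbitrary external fields, the covariance of two spins is at most their correlation in zero field (Ding et al., 2023, Corollary 1.3).

#### 2.3.1. Proof of (i)

Give distinct nodes of the cells $x$ and $x'$ the distance $\max(1,\|x-x'\|_\infty)$. Then A1 holds, and A3 holds by symmetry.

Under a local Gibbs distribution, the free base spins form an Ising ferromagnet in some external field. Nodes $j,k$ of distinct cells $x,x'$ are independent given $\sigma$, with conditional means that depend only on $\sigma_x$ and $\sigma_{x'}$. Hence

$$|\operatorname{Cov}(X_j,X_k)|\le\operatorname{Cov}(\sigma_x,\sigma_{x'})\le G(x-x').$$

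The distance in A2 equals $|\operatorname{Cov}(X_j,X_k)|/\operatorname{Var}X_j$, so A2 follows. ∎

#### 2.3.2. Preliminaries for (ii)

Constants may now depend on $\beta$. Let $\rho(y)=\tanh(y_1+y_2+y_3)-y_0$. Each $Y_x$ has marginal law $q_0$, and direct summation gives

$$\mathbb E[Y_{x,i}\mid\sigma]=0,\qquad\mathbb E[\rho(Y_x)\mid\sigma]=c_\rho\sigma_x,\qquad c_\rho=4\cdot10^{-4}(\tanh3-3\tanh1)\ne0.\tag{12}$$

By symmetry, every node $u$ of the cell $v$ satisfies

$$\mathbb E[X_u\mid\sigma]=c_u\sigma_v\quad\text{for some number }c_u.\tag{13}$$

For a finite $V\subset\mathbb Z^2$, let $U$ be the union of its cells. The window $D(V,R)$ consists of $U$ and the probes of the *outer* cells $x\in[-R,R]^2\setminus V$. Let $\bar\theta$ be the unique minimizer of $\mathcal L_\mu$ on this window, with no penalty.

For $x\notin V$, consider the criterion of the four probes at $x$ alone:

$$\Phi_x(\alpha,w)=\sum_{i=0}^3\mathbb E\,\mathsf L\big(Y_{x,i},\,h_i^\alpha(Y_x)+w_i\cdot X_U\big).$$

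Here $\alpha$ is a symmetric $4\times4$ matrix and $w_i\in\mathbb R^U$. Let $(\alpha^x,w^x)$ be the minimizer, and write $w_i(o)$ for the coefficient of $\sigma_o$. We call a site $o\in V$ *exposed* if, for some $i$,

$$\liminf_{|x|\to\infty}|w_i^x(o)|/G(x)>0.$$

Put $T_R^2=\sum_{x\in[-R,R]^2}G(x)^2$. Then $T_R\asymp R^{3/4}$ at $\beta_c$, and $T_R\asymp R$ for $\beta>\beta_c$. For four distinct sites $O=(o_1,\dots,o_4)$, put

$$\mathsf g(O)=G(o_1-o_3)+G(o_2-o_4)-G(o_1-o_4)-G(o_2-o_3).$$

**Lemma 2.3.** *If $\mathsf g(O)>0$, there is a square $V_0\supset O$ with the following property. If $V\supset V_0$ and the sites of $O$ are exposed in $V$, then*

$$\liminf_{R\to\infty}T_R^{-1}\max|\bar\theta(s,\ell)|>0,$$

*where the maximum is over distinct nodes in the cells of $V_0$.*

*Proof.* The states $\mu^\pm$ are translation invariant and tail trivial. So $\sigma_v-\sigma_{v'}$ has zero conditional mean given the tail of $\sigma$. By backward martingale convergence, we can choose $V_0$ such that

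$$2\,\mathbb E\big|\mathbb E[\sigma_{o_1}-\sigma_{o_2}\mid\sigma_{V_0^c}]\big|+2\,\mathbb E\big|\mathbb E[\sigma_{o_3}-\sigma_{o_4}\mid\sigma_{V_0^c}]\big|\le\mathsf g(O).\tag{14}$$

Conditioning on the whole cells outside $V_0$ does not change these conditional means. Below, $c_V$ and $C_V$ may depend on $V$ but not on $R$.

*Step 1: exposed sites acquire many spurious couplings.* The entries linking probes of two different outer cells occur only in the losses of outer probes. By (12) and Jensen's inequality, deleting all these entries does not increase those losses. By uniqueness, they vanish in $\bar\theta$.

The block $(\bar\alpha^x,\bar w^x)$ of $\bar\theta$ belonging to an outer cell therefore satisfies

$$\nabla\Phi_x(\bar\alpha^x,\bar w^x)=-(0,z^x),\qquad z_i^x(u)=\mathbb E\big[(\tanh h_u^{\bar\theta}-X_u)Y_{x,i}\big]\quad(u\in U).$$

For fixed $i$, the variables $Y_{x,i}$ are orthonormal. Bessel's inequality gives $\sum_x|z^x|^2\le16|U|$.

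Every value of $(X_U,Y_x)$ has probability at least $\kappa^{|U|+4}$. So, uniformly in $x$, the minimizers $(\alpha^x,w^x)$ are bounded and $\nabla^2\Phi_x$ is bounded below on bounded sets. By convexity, $|z^x|\ge c_V\min(1,|\bar w^x-w^x|)$. For an exposed site $o$, a suitable $i$ and large $R$, it follows that

$$\sum_{x\text{ outer}}\min\{1,\bar w_i^x(o)^2\}\ge\frac12\sum_{x\text{ outer}}\min\{1,w_i^x(o)^2\}-C_V\ge c_VT_R^2.\tag{15}$$

*Step 2: these couplings act as noise.* Let $h_a$ be the fitted field $h^{\bar\theta}$ at the node $\sigma_{o_a}$. Obtain $h_a'$ from it by deleting the couplings to the cells of $V_0$. Let $H$ be the maximum over $a$ of the $\ell^1$ norm of the deleted coefficients, so that $|h_a-h_a'|\le H$.

For fixed $i$, the outer probes $Y_{x,i}$ are independent given all other nodes, and each takes either value with probability at least $\kappa$. For such variables, the inequality of Kolmogorov and Rogozin (Rogozin, 1961) states that

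$$\sup_t\mathbb P\Big(\Big|\sum_xa_xY_{x,i}-t\Big|\le H\Big)\le C(1+H)\Big(\sum_x\min(1,a_x^2)\Big)^{-1/2}.$$

Together with (15), this gives

$$\mathbb E|\tanh h_a-\tanh h_a'|\le\int\frac{\mathbb P(|h_a'-t|\le H)}{\cosh^2t}\,dt\le\frac{C_V(1+H)}{T_R}.\tag{16}$$

*Step 3: the local couplings must overcome the noise.* Stationarity in the entry linking $\sigma_{o_a}$ and $\sigma_{o_b}$ reads

$$\mathbb E[\sigma_{o_b}\tanh h_a+\sigma_{o_a}\tanh h_b]=2G(o_a-o_b).$$

An alternating sum of four of these equations gives

$$2\mathsf g(O)=\mathbb E[(\tanh h_1-\tanh h_2)(\sigma_{o_3}-\sigma_{o_4})]+\mathbb E[(\tanh h_3-\tanh h_4)(\sigma_{o_1}-\sigma_{o_2})].$$

Replace each $h_a$ by $h_a'$, which depends only on cells outside $V_0$. By (14) and (16), $2\mathsf g(O)\le\mathsf g(O)+C_V(1+H)/T_R$. Hence $1+H\ge c_VT_R$. ∎

**Lemma 2.4.** *Let $\beta\ge\beta_c$. There is a quadruple $O$ with $\mathsf g(O)>0$ such that every finite subset of $\mathbb Z^2$ is contained in a finite $V$ in which the sites of $O$ are exposed.*

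*Proof for $\beta=\beta_c$.* Take $O=(0,v,e_1,v+e_1)$, with $e_1=(1,0)$ and $|v|$ so large that $\mathsf g(O)>0$.

*Step 1: a criterion for exposure.* As $|x|\to\infty$, $Y_x$ becomes independent of $X_U$. The limit $\Phi_\infty$ of $\Phi_x$ is minimized at $(\alpha^\star,0)$, where $\alpha^\star$ is the network of $q_0$. Its Hessian there is block diagonal, because $\mathbb EX_U=0$. The block of $w_0$ is a positive multiple of $\mathbb E[X_UX_U^\top]$.

By (12), the only nonzero block of $\nabla\Phi_x(\alpha^\star,0)$ is that of $w_0$, and it equals $c_\rho\mathbb E[\sigma_xX_U]=O(G(x))$. Taylor expansion gives, for some $c'\ne0$,

$$w_0^x=c'\,\mathbb E[X_UX_U^\top]^{-1}\mathbb E[\sigma_xX_U]+o(G(x)).$$

Up to the factor $c'$, the main term is the vector of linear regression coefficients of $\sigma_x$ on $X_U$. By (13) this vector is supported on the base spins, where it equals

$$a^x=G_V^{-1}\big(G(x-v)\big)_{v\in V},\qquad G_V=\big(G(v-v')\big)_{v,v'\in V}.$$

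Since $G(x-v)/G(x)\to1$, a site $o$ is exposed whenever $\pi^V(o)\neq0$, where $\pi^V=G_V^{-1}\mathbf 1$.

*Step 2: a nonvanishing property.* We claim that, for any nonzero finitely supported $f$, the sum $\sum_vf(v)G(x-v)$ is nonzero for infinitely many $x$.

Suppose not. Let $k$ be the least integer for which $P(\xi)=\sum_vf(v)(v\cdot\xi)^k$ is not the zero polynomial. For $\varphi\in C_c^\infty(\mathbb R^2\setminus\{0\})$ and large $L$,

$$0=\sum_zG(z)\sum_vf(v)\varphi\Big(\frac{z+v}L\Big)=\frac{c_\star L^{7/4-k}}{k!}\Big(\int|z|^{-1/4}P(\nabla)\varphi(z)\,dz+o(1)\Big).$$

Thus $P(\nabla)|z|^{-1/4}=0$ away from the origin. In complex notation, $\partial^j\bar\partial^{k-j}(z\bar z)^{-1/8}$ is a nonzero multiple of $|z|^{-1/4}z^{-j}\bar z^{\,j-k}$. These $k+1$ functions are linearly independent, so $P=0$. This contradiction proves the claim.

*Step 3: enlarging $V$.* Take $f$ to be row $o$ of $G_V^{-1}$. By Step 2, $a^x(o)\neq0$ for infinitely many $x$. Block inversion gives

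$$\pi^{V\cup\{x\}}\big|_V=\pi^V-a^x\,\frac{1-\sum_va^x(v)}{1-\sum_va^x(v)G(x-v)},$$

and $a^x\to0$ as $|x|\to\infty$. So if $\pi^V(o)=0$, adding one distant site makes this coordinate nonzero, and keeps the nonzero coordinates nonzero. Starting from any finite set containing $O$, at most four additions expose all of $O$. ∎

*Proof for $\beta>\beta_c$.* Let $V$ be a large square.

*Step 1: a positive fraction of the sites are exposed.* Let $\mathsf s=\pm1$ be the phase. As $|x|\to\infty$, $(X_U,Y_x)$ converges in law to a pair $(X_U,Y)$ that is independent given $\mathsf s$. The conditional law of $Y$ is $q_0(y)+10^{-4}m_\beta\mathsf s\,y_1y_2y_3$.

Let $(\alpha,w)$ minimize the corresponding criterion $\Phi_\infty$. Then $w^x\to w$, so $o$ is exposed if some $w_i(o)\neq0$. By (13), Jensen's inequality and uniqueness, $w$ is supported on the base spins.

Consider the strictly convex and coercive function

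$$\Psi(\alpha',t')=\sum_i\mathbb E\,\mathsf L\big(Y_i,h_i^{\alpha'}(Y)+t'_i\mathsf s\big),$$

which does not depend on $V$. Its minimizer $(\alpha^\circ,t^\circ)$ has $t^\circ\ne0$. Otherwise $\alpha^\circ$ would be the network of $q_0$, and there the derivative in $t_0'$ is $c_\rho m_\beta\ne0$.

Put $t_i=m_\beta\sum_vw_i(v)$ and $Z_i=w_i\cdot\sigma_V-t_i\mathsf s$. The variable $Z_i$ is centered given $(\mathsf s,Y)$. We have

$$\Psi(\alpha,t)\le\Phi_\infty(\alpha,w)\le\min\Psi+C/|V| .$$

The first inequality is Jensen's. For the second, compare with $\alpha^\circ$ and the constant weights $t_i^\circ/(m_\beta|V|)$, using $\partial_h^2\mathsf L\le1$ and $\sum\Gamma<\infty$.

Hence $(\alpha,t)\to(\alpha^\circ,t^\circ)$ as $|V|\to\infty$. In particular $(\alpha,t)$ stays bounded, so the gap in Jensen's inequality is at least $c\sum_i\mathbb E\,\omega(|Z_i|)$. Lemma 2.5, applied to $\mu^\pm$, now gives $\|w_i\|_2\le C\,\mathbb E|Z_i|\le C|V|^{-1/2}$.

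Choose $i$ with $t_i^\circ\ne0$. By Cauchy–Schwarz, $w_i$ has at least $(\sum_vw_i(v))^2/\|w_i\|_2^2\ge c_0|V|$ nonzero coordinates, with $c_0>0$ independent of $V$.

*Step 2: choosing $O$.* Fix an integer $L_1$ with $c_0L_1^2>2$. Fix $L_2$ such that $\Gamma(x)<\frac12\min_{\|y\|_\infty\le L_1}\Gamma(y)$ whenever $\|x\|_\infty>L_2$. Fix a multiple $L_3$ of $L_1$ with $c_0L_3^2/2\ge2(2L_2+1)^2+2$.

Let the side $L$ of $V$ be a large multiple of $L_3$, and tile $V$ by squares of side $L_3$. In some tile at distance at least $\sqrt L$ from $V^c$, the exposed sites have density at least $c_0/2$. That tile contains two exposed sites $o_1,o_3$ within distance $L_1$ of each other. It contains two more, $o_2$ and $o_4$, at distance greater than $L_2$ from both. Then $\mathsf g(O)>0$.

Translate $V$ so that this tile is $[1,L_3]^2$. Only finitely many quadruples are possible, so one of them occurs for arbitrarily large $L$. The corresponding squares eventually contain any given finite set. ∎

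#### 2.3.3. Proof of (ii)

For fixed $V$ we have $|D(V,R)|\asymp R^2$, so $T_R/|D(V,R)|^\zeta\to\infty$. Using Lemmas 2.3 and 2.4, choose inductively $V_k\supset V_0\cup[-R_{k-1},R_{k-1}]^2$, and then $R_k>R_{k-1}+1$ with $V_k\subset[-R_k,R_k]^2$. We can do this so that, on $D^{(k)}=D(V_k,R_k)$, two distinct nodes in the cells of $V_0$ satisfy

$$|\bar\theta(s,\ell)|\ge|D^{(k)}|^\zeta+1 .$$

The windows $D^{(k)}$ increase to $\mathcal S$. After passing to a subsequence, the pair $(s,\ell)$ does not depend on $k$.

On a fixed window, $\mathcal L_{\mathbb P_n}$ is convex and converges almost surely to the unpenalized population criterion, which is strictly convex and coercive. Thus $\hat\theta_n\to\bar\theta$. Choose $n_1<n_2<\cdots$, growing as fast as desired, such that on $D^{(k)}$

$$\mathbb P\big(|\hat\theta_n(s,\ell)-\bar\theta(s,\ell)|\le1\big)\ge1-1/k\qquad\text{for all }n\ge n_k.$$

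Setting $D_n=D^{(k)}$ for $n_k\le n<n_{k+1}$ proves the theorem. ∎

### 2.4. Three covariance lemmas

Throughout, $\nu$ is admissible, and $h=a_0+\sum_ka_kX_k$, where the sum is over finitely many free nodes. Expectations are under $\nu$. The first lemma needs no mixing.

**Lemma 2.5.** *Under A1,*

$$\mathbb E|h-\mathbb Eh|\ge c\Big(\sum_ka_k^2\Big)^{1/2},\qquad\operatorname{Cov}(F(h),h)\ge c\sum_k|a_k|I_k(F(h)).$$

*Proof.* Split the nodes in the sum into $\Delta+1$ classes of pairwise non-adjacent nodes. It suffices to prove both bounds with $k$ restricted to one class $J$.

Given $X_{J^c}$, the variables $\xi_k=X_k-\mathbb E[X_k\mid X_{J^c}]$, $k\in J$, are independent and centered. Conditionally they satisfy $|\xi_k|\le2$ and $\mathbb E|\xi_k|\ge4c_1$, where $c_1=\frac14\kappa\operatorname{diam}\mathsf X$.

Let $\varepsilon_k$ be independent random signs, independent of $X$, and write $\preceq$ for the convex order. Conditionally, $c_1\varepsilon_k\preceq\xi_k\preceq2\varepsilon_k$. The second relation holds because $|\xi_k|\le2$. For the first, if $|t|\le c_1$ then $\mathbb E(\xi_k-t)_+\ge c_1\ge\mathbb E(c_1\varepsilon_k-t)_+$. For $|t|>c_1$ the same comparison follows from Jensen's inequality.

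Put $S=\sum_Ja_k\xi_k$ and $\mathcal R=\sum_Ja_k\varepsilon_k$. The convex order is preserved by independent sums, so $c_1\mathcal R\preceq S\preceq2\mathcal R$ conditionally. Since $h-\mathbb Eh-S$ is a centered function of $X_{J^c}$, we get unconditionally

$$\tfrac12c_1S\preceq c_1\mathcal R\preceq h-\mathbb Eh .$$

Khintchine's inequality now gives the first bound.

For the second, let $B_t=\{h-\mathbb Eh>t\}$. Then

$$\tfrac12c_1\mathbb E[S\mathbf 1_{B_t}]\le\mathbb E(\tfrac12c_1S-t)_++t\nu(B_t)\le\mathbb E(h-\mathbb Eh-t)_++t\nu(B_t)=\operatorname{Cov}(\mathbf 1_{B_t},h).$$

The variable $F(h)$ is a constant plus a nonnegative combination of such indicators. Hence

$$\operatorname{Cov}(F(h),h)\ge\tfrac12c_1\sum_{k\in J}\mathbb E[a_k\xi_kF(h)].$$

The $k$th term is the mean conditional covariance of $a_kX_k$ and $F(h)$, given all other nodes. These two functions of $X_k$ are similarly ordered. Write their covariance as a sum over pairs of values, and keep only the pair of extreme values. This bounds the term below by $\kappa^2\operatorname{diam}(\mathsf X)|a_k|I_k(F(h))$. ∎

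**Lemma 2.6.** *Assume A1 and A2. If $f$ depends on finitely many nodes, $j$ is free and $|\chi|\le1$, then*

$$|\operatorname{Cov}(f,\chi(X_j))|\le C\sum_{\ell\text{ free}}e^{-md(j,\ell)/2}I_\ell(f).$$

*Proof.* By passage to the limit, we may assume that $\nu$ is a local Gibbs distribution on $N$ nodes.

We first derive a Poincaré inequality by the spectral independence argument of Anari et al. (2020). Let $\mathsf p_N$ be the best constant in $\operatorname{Var}f\le\mathsf p_N\sum_k\mathbb E(\operatorname{osc}_kf)^2$, over all such $\nu$ and all $f$. It is bounded in terms of $N$ and $\kappa$, since every configuration has probability at least $\kappa^N$.

By A2, a function of $X_k$ and a function of $X_{k'}$ have correlation at most $Ce^{-md(k,k')}$ in absolute value. These bounds are summable in $k'$. So $f_k=\mathbb E[f\mid X_k]$ satisfies $\operatorname{Var}\sum_kf_k\le C_0\sum_k\operatorname{Var}f_k$ for a constant $C_0$. Since $\sum_k\operatorname{Var}f_k=\operatorname{Cov}(f,\sum_kf_k)$, Cauchy–Schwarz gives $\sum_k\operatorname{Var}f_k\le C_0\operatorname{Var}f$. Therefore

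$$\Big(1-\frac{C_0}N\Big)\operatorname{Var}f\le\frac1N\sum_k\mathbb E\operatorname{Var}(f\mid X_k)\le\mathsf p_{N-1}\sum_\ell\mathbb E(\operatorname{osc}_\ell f)^2 .$$

It follows that $\mathsf p_N\le CN^{2C_0}$. Applying this to $\mathbf 1\{f>t\}$ and integrating over $t$, we obtain

$$\mathbb E|f-\mathbb Ef|\le CN^{2C_0}\sum_kI_k(f).\tag{17}$$

Now list the nodes as $k_1=j,k_2,\dots,k_N$, by nondecreasing distance $d_i=d(j,k_i)$. Let $\mathbb E_i$ be the conditional expectation given all nodes except $k_1,\dots,k_i$. Then

$$\operatorname{Cov}(f,\chi)=\sum_i\mathbb E\big[(f-\mathbb E_if)(\mathbb E_{i-1}\chi-\mathbb E_i\chi)\big].$$

By A2, the second factor is at most $2Me^{-md_i}$ in absolute value. By A1, $i^{2C_0}\le Ce^{md_i/4}$. Applying (17) conditionally on the nodes other than $k_1,\dots,k_i$, we get

$$|\operatorname{Cov}(f,\chi)|\le C\sum_ie^{-3md_i/4}\sum_{i'\le i}I_{k_{i'}}(f)\le C\,\mathsf v(m/4)\sum_{i'}e^{-md_{i'}/2}I_{k_{i'}}(f).\qquad∎$$

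**Lemma 2.7.** *Assume A1 and A2. There are constants $c>0$ and $\gamma_0\in(0,m/4]$, not depending on the coefficients of $h$, such that every $\gamma_0$-tempered $\psi$ satisfies*

$$\sum_k\psi_ka_k\operatorname{Cov}(F(h),X_k)\ge c\sum_k\psi_k|a_k|I_k(F(h)).\tag{18}$$

*Under A1 and A2′, the same holds for $\nu=\mu(\cdot\mid X_{\partial s}=x)$ when $|a_0|+\sum_k|a_k|\le K'$, with constants that depend on $K'$.*

*Proof.* For a set $B$ of free nodes, put $h_B=\sum_{k\in B}a_kX_k$. The left side of (18) equals

$$\int_0^\infty\operatorname{Cov}\big(F(h),h_{\{\psi>t\}}\big)\,dt.$$

The set of $t$ for which $\psi_j\le t<\psi_k$ has length

$$(\psi_k-\psi_j)_+\le\gamma_0d(k,j)\psi_k.\tag{19}$$

*Under A2.* We may assume that $\nu$ is a local Gibbs distribution. Write $I_k=I_k(F(h))$ and $e_k=|a_k|I_k$. We claim that

$$|a_k|I_\ell\le\kappa^{-1}(e_k+e_\ell).\tag{20}$$

This is clear if $|a_k|\le|a_\ell|$. Otherwise, fix all coordinates except $k$ and $\ell$. For each of the two extreme values of $X_\ell$, consider the interval spanned by $h$ as $X_k$ varies. These two intervals overlap and cover the range of $h$. Since $F$ is monotone, $\operatorname{osc}_\ell F(h)$ is at most the sum of the two corresponding values of $\operatorname{osc}_kF(h)$. Hence $I_\ell\le\kappa^{-1}I_k$, which proves (20).

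Next, decompose

$$\operatorname{Cov}(F(h),h_B)=\mathbb E\operatorname{Cov}(F(h),h\mid X_{B^c})+\operatorname{Cov}\big(F(h),\mathbb E[h_B\mid X_{B^c}]\big).$$

By Lemma 2.5, the first term is at least $c\sum_{k\in B}e_k$.

For the second term, reveal the free nodes outside $B$ one at a time. Given the earlier nodes, the martingale increment of $h_B$ at $j$ is a centered function of $X_j$. By A2 it is bounded by $2M\sum_{k\in B}|a_k|e^{-md(k,j)}$. Apply Lemma 2.6 conditionally to each increment, average, and use (20). This gives

$$\operatorname{Cov}(F(h),h_B)\ge c\sum_{k\in B}e_k-C\sum_{k\in B,\,j\notin B}\sum_\ell(e_k+e_\ell)e^{-md(k,j)-md(j,\ell)/2}.$$

Take $B=\{\psi>t\}$ and integrate over $t$. Use (19), the bound $\psi_k\le\psi_\ell e^{m(d(k,j)+d(j,\ell))/4}$, and A1. The left side of (18) is then at least $(c-C\gamma_0)\sum_k\psi_ke_k$. A small $\gamma_0$ proves the claim.

*Under A2′.* Put $H_1=h_B-\mathbb Eh_B$ and $H_2=h-H_1$. Let $H_2'$ be a copy of $H_2$ that is independent of $H_1$. These variables are bounded by $3K'$.

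On $[-3K',3K']^2$, the function $(z_1,z_2)\mapsto z_1F(z_1+z_2)$ agrees with the Fourier transform of a Schwartz function. Apply (3) to the real and imaginary parts of $e^{i\xi_1H_1}$ and $e^{i\xi_2H_2}$, and integrate over $\xi$. This gives

$$\big|\mathbb E[H_1F(H_1+H_2)]-\mathbb E[H_1F(H_1+H_2')]\big|\le C\sum_{k\in B,\,j\notin B}|a_k||a_j|e^{-md(k,j)} .$$

The first expectation is $\operatorname{Cov}(F(h),h_B)$. By Lemma 2.5, the second satisfies

$$\mathbb E\big[H_1\big(F(H_1+H_2')-F(H_2')\big)\big]\ge c\,\mathbb EH_1^2\ge c\sum_{k\in B}a_k^2.$$

Integrating over level sets as before, the left side of (18) is at least $(c-C\gamma_0)\sum_k\psi_ka_k^2$. Since $I_k(F(h))\le2|a_k|$, a small $\gamma_0$ completes the proof. ∎

## References

Agmon, S. (1982). *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*. Princeton University Press.

Aizenman, M., Barsky, D. J. and Fernández, R. (1987). The phase transition in a general class of Ising-type models is sharp. *J. Stat. Phys.* **47** 343–374.

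Anari, N., Liu, K. and Oveis Gharan, S. (2020). Spectral independence in high-dimensional expanders and applications to the hardcore model. *Proc. FOCS*.

Atchadé, Y. F. (2011). Estimation of network structures from partially observed Markov random fields. arXiv:1108.2835.

Bento, J. and Montanari, A. (2009). Which graphical models are difficult to learn? arXiv:0910.5761.

Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. *J. Roy. Statist. Soc. Ser. B* **36** 192–236.

Chelkak, D., Hongler, C. and Izyurov, K. (2015). Conformal invariance of spin correlations in the planar Ising model. *Ann. of Math.* **181** 1087–1138. arXiv:1202.2838.

Cocco, S. and Monasson, R. (2012). Adaptive cluster expansion for the inverse Ising problem: convergence, algorithm and tests. *J. Stat. Phys.* **147** 252–314.

Combes, J. M. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.* **34** 251–270.

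Ding, J., Song, J. and Sun, R. (2023). A new correlation inequality for Ising models with external fields. *Probab. Theory Related Fields* **186**. arXiv:2107.09243.

Duminil-Copin, H., Goswami, S. and Raoufi, A. (2020). Exponential decay of truncated correlations for the Ising model in any dimension for all but the critical temperature. *Comm. Math. Phys.* **374** 891–921.

Fisher, M. E. (1959). Transformations of Ising models. *Phys. Rev.* **113** 969–981.

Friedli, S. and Velenik, Y. (2017). *Statistical Mechanics of Lattice Systems*. Cambridge University Press.

Galves, A., Orlandi, E. and Takahashi, D. Y. (2010). Identifying interacting pairs of sites in Ising models on a countable set. arXiv:1006.0272.

Guo, J., Levina, E., Michailidis, G. and Zhu, J. (2010). Joint structure estimation for categorical Markov networks. Tech. rep., Univ. of Michigan.

Höfling, H. and Tibshirani, R. (2009). Estimation of sparse binary pairwise Markov networks using pseudo-likelihoods. *J. Mach. Learn. Res.* **10** 883–906.

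Klivans, A. and Meka, R. (2017). Learning graphical models using multiplicative weights. *Proc. FOCS*.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Leonardi, F., Carvalho, R. R. S. and Frondana, I. M. (2019). Structure recovery for partially observed discrete Markov random fields on graphs under not necessarily positive distributions. arXiv:1911.12198.

McCoy, B. M. and Wu, T. T. (1973). *The Two-Dimensional Ising Model*. Harvard University Press.

Newman, C. M. (1980). Normal fluctuations and the FKG inequalities. *Comm. Math. Phys.* **74** 119–128.

Ravikumar, P., Wainwright, M. J. and Lafferty, J. D. (2010). High-dimensional Ising model selection using $\ell_1$-regularized logistic regression. *Ann. Statist.* **38** 1287–1319.

Rebeschini, P. and Tatikonda, S. (2019). Locality in network optimization. *IEEE Trans. Control Netw. Syst.* **6** 487–500.

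Rogozin, B. A. (1961). On the increase of dispersion of sums of independent random variables. *Theory Probab. Appl.* **6** 97–99.

Shin, S., Anitescu, M. and Zavala, V. M. (2022). Exponential decay of sensitivity in graph-structured nonlinear programs. *SIAM J. Optim.* **32** 1156–1183.

Vuffray, M., Misra, S., Lokhov, A. Y. and Chertkov, M. (2016). Interaction screening: efficient and sample-optimal learning of Ising models. *Proc. NIPS*.

Xue, L., Zou, H. and Cai, T. (2012). Nonconcave penalized composite conditional likelihood estimation of sparse Ising models. *Ann. Statist.* **40** 1403–1429.
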